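\documentclass[10pt,letterpaper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\TT{{\mathbb T}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\MM{{\mathbb M}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\bS{{\mathbf S}}
\def\G{{\mathcal G}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\Prob{\mathsf{Prob}}
\def\one{\mathbf{1}}
\newcommand\dist{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Super-resolution in classification:\\ separating classes that are closer than the data points}
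\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar and O'Dowd view classification as a signal separation problem. They recover $K$ classes of dimension $d$ from $M$ unlabeled samples and $K$ queried labels when the minimal separation $\eta$ is at least of order $(\log M/M)^{1/d}$. This is the spacing of the data, and it plays the role of the Rayleigh limit. We show that it can be beaten by a power of $M$, and we find the true limit. Let the classes be John domains, possibly with fractal boundaries, in an unknown manifold of dimension $d\ge3$, with densities of $L^2$ smoothness $s>1/2$. Then the critical separation is
$$M^{-(2s+1)/(4s+d)},$$
with no logarithmic factor. Above this order, a nearly linear time algorithm finds $K$, makes $K$ queries, and labels all but a vanishing fraction of the data without a mistake. Below it, no method can find $K$ from the unlabeled data or classify consistently with a bounded number of labels. For $s\le1/2$ the critical exponent drops discontinuously to $1/d$.
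\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in machine learning is how far unlabeled data can take the place of labels. Let $x_1,\dots,x_M$ be independent samples from an \textbf{unknown} probability measure $\mu$, whose support consists of an unknown number $K$ of classes. An oracle will reveal the class of any sample, at a price. At least one query per class is needed, and one would like to know when this is enough.

Mhaskar and O'Dowd \cite{MO}, continuing the work of Cloninger and Mhaskar \cite{CM}, approach this question through an analogy with the separation of point sources. The supports of the classes replace the sources, and they are found by thresholding a localized kernel estimator. The key quantity in both problems is the minimal separation $\eta$. If balls of radius $t$ centered in the support have measure comparable to $t^d$, their theorem separates the classes when
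\begin{equation}\label{eq:rayleigh}
M\gs \eta^{-d}\log(1/\eta).
\end{equation}
This says that the gap between two classes is wider than the holes that occur by chance inside a class. It is the counterpart of the Rayleigh limit, and it carries the full curse of dimensionality.

In signal processing, recovery beyond the Rayleigh limit is called super-resolution. The analogy therefore raises a question that \eqref{eq:rayleigh} leaves open. \emph{Can classes be separated when they are much closer to each other than a data point is to its nearest neighbor, and if so, how close can they be?} This may look hopeless. Neighborhood graphs cross such a gap freely, and a rough boundary cannot be found by fitting a surface.

We answer the question for classes that lie in a common unknown manifold of dimension $d\ge3$ and have no thin necks. If the densities are bounded below and have smoothness $s>1/2$, the number of unlabeled samples that is necessary and sufficient is of order
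\begin{equation}\label{eq:samples}
\eta^{-2-\frac{d-2}{2s+1}}.
\end{equation}
The exponent is always smaller than $d$. It tends to $2$ as $s\to\infty$, whatever the dimension. The idea is to treat the gap as a negative source on a smooth background, and to measure its energy at high frequencies without trying to see it at any one place.

The main contributions of this paper are the following.
\begin{itemize}
\item We give an algorithm that attains \eqref{eq:samples}. It is not told $K$, $\eta$, or the manifold, and it makes one query per class (Theorem~\ref{thm:upper}).
\item We prove that the order \eqref{eq:samples} is optimal, even for Lipschitz boundaries in a known manifold (Theorem~\ref{thm:lower}).
\item We prove that the condition $s>1/2$ is exact. For $s\le1/2$, the exponent $d$ in \eqref{eq:rayleigh} cannot be improved (Theorem~\ref{thm:rough}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:signals} explains where the exponent comes from. The definitions are in Section~\ref{sec:background}, the theorems in Section~\ref{sec:main}, and the algorithm in Section~\ref{sec:alg}. All proofs are in Section~\ref{sec:proofs}.

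\section{Related works}\label{sec:related}

Three papers are closest to this one.
\begin{enumerate}
\item The theory in \cite{MO} applies in any compact metric space and assumes no smoothness. Our measures form a subclass of the detectable measures considered there, and for this subclass we replace \eqref{eq:rayleigh} by the sharp condition. Theorem~\ref{thm:rough} and Remark~\ref{rem:neck} show that the improvement is lost if either the smoothness of the densities or the absence of necks is dropped.
\item Singh, Nowak, and Zhu \cite{SNZ} study H\"older densities that are bounded below on sets with Lipschitz boundaries. They show that unlabeled data reveal these sets once the margin is of order $(\log^2M/M)^{1/d}$. For disjoint classes, $d\ge3$, and H\"older exponent above $1/2$, we lower this margin by a power of $M$.
\item Arias-Castro \cite{AC} shows that neighborhood graphs, spectral clustering, and single linkage succeed above the separation $(\log M/M)^{1/d}$, and that at the order $M^{-1/d}$ no method can be sure of avoiding every mistake. He obtains lower bounds for a positive \emph{fraction} of mistakes in dimensions one and two, and leaves the higher dimensions open. For the classes studied here, we show that the threshold for a positive fraction of mistakes has a different exponent when $d\ge3$.
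\end{enumerate}

\textbf{Density based and graph based clustering:} The cluster tree theory of Chaudhuri and Dasgupta \cite{CD} and the adaptive weights methods of \cite{EAS,BS} find valleys of the density whose missing mass can be detected locally. The recent paper \cite{KDZ} studies when nearest neighbor graphs begin to bridge two manifolds. The gaps considered here are too thin for either approach.

\textbf{Clustering of several manifolds:} When the classes lie on different manifolds, tangent and normal directions can be used to tell them apart, even at very small separations \cite{ACL,CL}. That information is absent here, because all the classes lie on one manifold.

\textbf{Borrowed techniques:} Localized high pass kernels were used to detect singularities in \cite{MP}. Our kernel is built from piecewise polynomial spaces of the kind introduced by Alpert \cite{Al}. Unbiased quadratic statistics, the bandwidth $M^{-2/(4s+d)}$, and the second moment method for lower bounds are classical \cite{BR,IS}. Our random surfaces are inspired by the unpredictable paths used in \cite{ACHZ}, and we bound their occupation times by a version of Berman's local nondeterminism argument \cite{Be}. Lower bounds by moment matching go back at least to \cite{LNS}.

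\section{A gap as a negative source}\label{sec:signals}

This section is motivation only, and the proofs do not depend on it.

Suppose that a smooth density $p$ on a cube is set to zero in a layer of width $\eta$ around a hypersurface. At a scale $r\gg\eta$, the result looks like $p(x)\,dx$ minus $\eta p$ times the surface measure. A cube of side $r$ on the surface loses a mass of about $\eta r^{d-1}$. This produces a wavelet coefficient of size $\eta r^{d/2-1}$. There are about $r^{1-d}$ such cubes, so the gap has energy $\eta^2/r$ at scale $r$.

Two things compete with this energy. A background of smoothness $s$ contributes up to $r^{2s}$. Also, each of the $r^{-d}$ coefficients is estimated with variance $1/M$, so an unbiased estimate of the total energy fluctuates by $r^{-d/2}/M$. The three quantities are equal when $\eta=\eta_M$, where
\begin{equation}\label{eq:scales}
r=M^{-2/(4s+d)},\qquad \eta_M=r^{s+1/2}=M^{-(2s+1)/(4s+d)}.
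\end{equation}
We keep the notation \eqref{eq:scales} throughout. The requirement $r\gg\eta_M$ is the same as $s>1/2$.

At the separation $\eta_M$, the squared signal to noise ratio of a single coefficient on the gap is $M\eta_M^2r^{d-2}=r^{d/2-1}$, which tends to zero. The gap shows up only after many coefficients are pooled.

\begin{example}
Let $d=10$ and $s=2$. Condition \eqref{eq:rayleigh} asks for more than $\eta^{-10}$ samples, while \eqref{eq:samples} asks for $\eta^{-3.6}$. With the latter sample size, a typical point is at distance about $\eta^{0.36}$ from its nearest neighbor, which is far more than the width of the gap.\qed
\end{example}

\section{Background}\label{sec:background}

We fix an integer $d\ge3$ and numbers $s>0$ and $\kappa\in(0,1)$, and we put $m=\lfloor s\rfloor+1$. The open Euclidean ball is $B(x,t)$, and the Lebesgue measure of a set $A$ is $|A|$.

\medskip
\noindent\textbf{Constants.} \emph{Unless stated otherwise, the letters $c,C,c_1,\dots$ and the constants implied by $\ls$, $\gs$, and $\sim$ depend only on $d$, $s$, and $\kappa$. They never depend on the ambient dimension $q$.}

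\subsection{Manifolds and smoothness}

Let $\MM\subset\RR^q$ be a compact $d$-dimensional submanifold without boundary. We write $\nu$ for its volume measure, $T_z$ for its tangent space at $z$, and $\BB(x,t)=\MM\cap B(x,t)$.

\begin{definition}
The manifold $\MM$ is \textbf{regular} if $\nu(\MM)\le1/\kappa$ and, for each $z\in\MM$, there is a $C^{m+1}$ map $g_z:T_z\cap B(0,\kappa)\to T_z^\perp$ with the following properties. We have $g_z(0)=0$ and $Dg_z(0)=0$, the derivatives of $g_z$ up to order $m+1$ are bounded by $1/\kappa$, and the image of $\Gamma_z(u)=z+u+g_z(u)$ lies in $\MM$ and contains $\BB(z,\kappa)$.
\end{definition}

On a regular manifold, $\nu(\BB(x,t))\sim t^d$ for $x\in\MM$ and $0<t\le1$. We put $\|g\|_{H^m}=\sup_z\|g\circ\Gamma_z\|_{H^m}$, with the usual Sobolev norm on the right, and we measure smoothness by a $K$-functional:
\begin{equation}\label{eq:smooth}
\|p\|_s=\sup_{0<t\le1}t^{-s}\inf_g\left\{\|p-g\|_{L^2(\nu)}+t^m\|g\|_{H^m}\right\}.
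\end{equation}
This is a norm for the Besov space $B^s_{2,\infty}$, which contains both the Sobolev space $H^s$ and the H\"older space $C^s$.

\subsection{Measures}

\begin{definition}\label{def:john}
A relatively open set $\bS\subseteq\MM$ is a \textbf{John domain} with center $o$ if $\BB(o,\kappa)\subseteq\bS$ and each $x\in\bS$ is joined to $o$ by a path in $\bS$ all of whose points $y$ satisfy $\BB(y,\kappa|y-x|)\subseteq\bS$. Its \textbf{core} at depth $t$ is $\bS(t)=\{x\in\bS:\BB(x,t)\subseteq\bS\}$.
\end{definition}

This standard condition rules out thin necks and outward cusps. For suitable $\kappa$ it holds for Lipschitz domains, and also for fractal domains such as snowflakes.

\begin{definition}\label{def:class}
The family $\mathcal P(s,\kappa,\eta)$ consists of all probability measures
$$d\mu=\sum_{k=1}^Kp_k\one_{\bS_k}\,d\nu,\qquad K\ge1,$$
on all regular manifolds $\MM$, such that:
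\begin{enumerate}
\item the \textbf{classes} $\bS_k$ are John domains, and $\dist(\bS_j,\bS_k)\ge\eta$ for $j\ne k$;
\item each $p_k$ satisfies $\kappa\le p_k\le1/\kappa$ on $\MM$, and $\|p_k\|_s\le1/\kappa$.
\end{enumerate}
\end{definition}

We write $\XX=\bigcup_k\bS_k$. By Lemma~\ref{lem:john}(a) below, these measures are detectable in the sense of \cite{MO}, with exponent $d$. Different classes may have the same density, and this is the difficult case.

\subsection{Learners}

A \textbf{learner} receives $M$ independent samples from $\mu$. It may query the class index of sample points, adaptively and using randomization, and it then returns a classifier. The \textbf{error} is the $\mu$-measure of the set of points that receive a wrong label or no label. A sequence of separations $\eta=\eta(M)$ is \textbf{resolvable} if some learner makes exactly $K$ queries and has error $o(1)$, with probability $1-o(1)$, uniformly over $\mathcal P(s,\kappa,\eta)$ as $M\to\infty$.

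\section{Main results}\label{sec:main}

Our first theorem says that the classes can be separated down to the order $\eta_M$.

\begin{theorem}\label{thm:upper}
Let $s>1/2$. There are positive constants $C_0,C_1,\gamma,\delta_0$ with the following property. Let $0<\delta\le\delta_0$, $M\ge\delta^{-C_1}$, and $\mu\in\mathcal P(s,\kappa,\eta)$, where
\begin{equation}\label{eq:etacond}
\eta\ge C_0\,\delta^{-d/2}\,M^{-(2s+1)/(4s+d)}.
\end{equation}
Then, with probability at least $1-C_1\delta$, the algorithm of Section~\ref{sec:alg} produces from the unlabeled sample exactly $K$ disjoint sets, which can be numbered $\G_1,\dots,\G_K$ so that
\begin{equation}\label{eq:inclusion}
\bS_k(C_1\delta)\subseteq\G_k\cap\XX\subseteq\bS_k,\qquad \mu\Big(\XX\setminus\bigcup_k\G_k\Big)\le C_1\delta^\gamma.
\end{equation}
\end{theorem}

Thus one query in each $\G_k$ labels all of $\G_k\cap\XX$ correctly. Letting $\delta\to0$ slowly, we see that $\eta$ is resolvable whenever $\eta/\eta_M\to\infty$. The second theorem is the converse.

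\begin{theorem}\label{thm:lower}
Let $s>1/2$, let $\kappa$ be sufficiently small in terms of $d$ and $s$, and suppose that $\eta/\eta_M\to0$.
\begin{enumerate}
\item[(a)] Every estimator $\hat K$ based on the unlabeled sample satisfies
$$\liminf_{M\to\infty}\ \sup_{\mu\in\mathcal P(s,\kappa,\eta)}\Prob(\hat K\ne K)\ge1/2.$$
\item[(b)] Fix $L\ge1$, and let $M$ be sufficiently large. For every learner that makes at most $L$ queries, there is $\mu\in\mathcal P(s,\kappa,\eta)$ with two classes for which the error is at least $cL^{-1/(d-1)}$ with probability at least $1/2$.
\end{enumerate}
Both statements hold even if $\MM$ is a known flat torus, $K\le2$, and the class boundaries are Lipschitz graphs.
\end{theorem}

The third theorem shows that a rough density can hide any gap that is smaller than the data spacing by a power of $M$.

\begin{theorem}\label{thm:rough}
Let $0<s\le1/2$, $\beta>1/d$, and $L\ge1$. There are $\kappa,\epsilon>0$, depending on $d,\beta,L$, such that both conclusions of Theorem~\ref{thm:lower} hold for $\eta=M^{-\beta}$, with $\epsilon$ in place of $cL^{-1/(d-1)}$.
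\end{theorem}

Together, these results determine the resolution exponent for every smoothness.

\begin{corollary}\label{cor:exponent}
Let $\beta^*$ be the supremum of those $\beta$ for which $M^{-\beta}$ is resolvable for every $\kappa$. Then
$$\beta^*=\frac1d\quad\text{if }0<s\le\tfrac12,\qquad\qquad\beta^*=\frac{2s+1}{4s+d}\quad\text{if }s>\tfrac12.$$
In particular, $\beta^*$ jumps from $1/d$ to $2/(d+2)$ at $s=1/2$.
\end{corollary}

\begin{remark}\label{rem:neck}
The John condition cannot be weakened to connectedness. Cut a cube in two by a flat gap of width $\eta$, and compare this set with the one obtained by putting a single cube of side $\eta$ back into the gap. The uniform measures on the two sets are detectable, and they have two classes and one class respectively. The laws of their samples differ in total variation by $\ls M\eta^d$.\qed
\end{remark}

\section{The algorithm}\label{sec:alg}

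\subsection{Algorithm description}

We first define a kernel on $\RR^d$. Let $r$ be as in \eqref{eq:scales}, and let $N=\lceil3\sqrt d/\kappa\rceil$. Let $\mathcal Q$ be the family of cubes of the grid of side $r$ that meet $B(0,7\delta)$. For $Q\in\mathcal Q$, we write $5Q$ and $9Q$ for the concentric cubes of sides $5r$ and $9r$. Divide $9Q$ into \emph{cells} of side $r/N$.

Let $\mathcal V_Q\subset L^2(9Q)$ be the space of functions that are polynomials of degree $<m$ on each cell. Let $\mathcal W_Q$ be the orthogonal complement in $\mathcal V_Q$ of the polynomials of degree $<m$ on $9Q$. Choose an orthonormal basis $\{h_{Q,i}\}$ of $\mathcal W_Q$, extend it by zero, and put
\begin{equation}\label{eq:kernel}
\Psi(u,v)=\sum_{Q\in\mathcal Q}\sum_i h_{Q,i}(u)h_{Q,i}(v).
\end{equation}

The input of the algorithm is the sample, together with $d,s,\kappa,\delta$.
\begin{enumerate}
\item \textbf{Split.} Call the first $\lfloor M/2\rfloor$ samples \emph{pilot points}, and denote the others by $x_1,\dots,x_{M'}$. Choose a maximal $\delta$-separated set $\mathcal N$ of pilot points.
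\item \textbf{Find coordinates.} For $z\in\mathcal N$, consider the vectors $x-z$, where $x$ is a pilot point in $B(z,3\delta)$. Choose $d$ of them in turn, each as far as possible from the span of the earlier ones. If they are dependent, reject $z$. Otherwise, identify their span $V_z$ isometrically with $\RR^d$, and let $\pi_z(x)$ be the orthogonal projection of $x-z$ onto $V_z$.
\item \textbf{Test for a gap.} Accept $z$ if
\begin{equation}\label{eq:statistic}
\hat E_z:=\frac1{M'(M'-1)}\sum_{\substack{i\ne j\\ x_i,x_j\in B(z,20\delta)}}\Psi(\pi_z(x_i),\pi_z(x_j))\ \le\ \tau:=\frac{r^{2s}}\delta.
\end{equation}
\item \textbf{Cluster.} Form the union of the balls $B(z,2\delta)$ over the accepted points $z$. The sets $\G_k$ are the connected components of this union that contain at least $\delta^{-d}/\log(1/\delta)$ accepted points.
\item \textbf{Query.} Ask for the label of one accepted point in each $\G_k$, and give that label to all of $\G_k$.
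\end{enumerate}

Each point lies in a bounded number of the cubes $9Q$, and $\sum_{i\ne j}h(u_i)h(u_j)=(\sum_ih(u_i))^2-\sum_ih(u_i)^2$. For fixed $d,s,\kappa,\delta$, the algorithm therefore takes $O(qM+M\log M)$ operations.

\subsection{Comparison with MASC}

The MASC algorithm of \cite{MO} also thresholds a localized kernel statistic, forms components, and queries each component. Its kernel is positive, and its statistic is linear in the empirical measure, so it discards points where there is little mass. The kernel \eqref{eq:kernel} annihilates polynomials, and \eqref{eq:statistic} is quadratic, so we discard regions where the mass is not smoothly distributed. Our method also has two separate scales. The gap is detected at the small scale $r$, but located only to the accuracy $\delta$. For this reason a crude chart suffices, and the manifold need not be estimated to the accuracy $\eta$.

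\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:upper} in Sections~\ref{sec:geometry}--\ref{sec:discretization}, and the lower bounds in Sections~\ref{sec:surfaces} and~\ref{sec:moments}.

\subsection{Geometry of the classes}\label{sec:geometry}

The family $\mathcal P(s,\kappa,\eta)$ grows as $\eta$ decreases, so in proving Theorem~\ref{thm:upper} we may assume equality in \eqref{eq:etacond}. We take $\delta_0$ small. Since $s>1/2$, a large enough $C_1$ (chosen after $C_0$) ensures that
\begin{equation}\label{eq:standing}
r\le\delta^2,\qquad\eta\le r/2.
\end{equation}
In particular, $9Q\subset B(0,8\delta)$ for every $Q\in\mathcal Q$. We begin with three standard properties of John domains.

\begin{lemma}\label{lem:john}
Let $\bS$ be a John domain, and let $0<t\le1$.
\begin{enumerate}
\item[(a)] For each $x\in\bS$ there is $y\in\bS$ with $|y-x|\le t$ and $\BB(y,\kappa t)\subseteq\bS$. Hence $\nu(\bS\cap\BB(x,t))\sim t^d$, and $K\ls1$ in Definition~\ref{def:class}.
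\item[(b)] If $x\in\bS(t)$, then the path from $x$ to the center lies in $\bS(\kappa t/2)$.
\item[(c)] There is a constant $\gamma>0$ such that $\nu(\bS\setminus\bS(t))\ls t^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $y=o$ if $|o-x|\le t$, and otherwise take a point of the path at distance $t$ from $x$. For (b), a point $y$ of the path lies in $\bS(t/2)$ if $|y-x|\le t/2$, and in $\bS(\kappa t/2)$ otherwise.

For (c), write $v(t)=\nu(\bS\setminus\bS(t))$. Take a maximal $4t$-separated subset $\{z_1,\dots,z_n\}$ of $\bS\setminus\bS(t)$, so that $v(t)\ls nt^d$. Let $y_i$ be the point given by (a) for $z_i$. The balls $\BB(y_i,\kappa t/2)$ are disjoint and lie in $\bS(\kappa t/2)\setminus\bS(3t)$. Therefore
$$v(\kappa t/2)\le v(t)\le C\big(v(3t)-v(\kappa t/2)\big).$$
This gives $v(\kappa t/2)\le\frac C{C+1}v(3t)$, and (c) follows by iteration.
\end{proof}

Let $\mathcal E$ be the event that every point of $\XX$ is at distance less than $\delta^2$ from a pilot point. A maximal $\delta^2/2$-separated subset of $\XX$ has $\ls\delta^{-2d}$ points, and the ball of radius $\delta^2/2$ around each has $\mu$-measure $\gs\delta^{2d}$. Hence, for large $C_1$,
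\begin{equation}\label{eq:pilot}
1-\Prob(\mathcal E)\ls\delta^{-2d}\exp(-cM\delta^{2d})\ls\delta.
\end{equation}
The next lemma transfers the problem to $\RR^d$.

\begin{lemma}\label{lem:chart}
Suppose that $\mathcal E$ holds. Let $z\in\mathcal N$, and put $A_k=\pi_z(\bS_k\cap\BB(z,20\delta))$. Then $\pi_z(\BB(z,20\delta))\supseteq B(0,10\delta)$. On the latter ball, the image under $\pi_z$ of the restriction of $\mu$ to $\BB(z,20\delta)$ has a density $f=\sum_kf_k\one_{A_k}$, where $f_k\sim1$ on the whole ball. Moreover:
\begin{enumerate}
\item[(a)] $\dist(A_j,A_k)\ge\eta/2$ for $j\ne k$.
\item[(b)] If $u\in A_k\cap B(0,8\delta)$ and $0<t\le\delta$, then $B(u',\kappa t/2)\subseteq A_k$ for some $u'$ with $|u'-u|\le t$.
\item[(c)] If $\epsilon_k(Q)$ is the distance in $L^2(9Q)$ from $f_k$ to the polynomials of degree $<m$, then $\sum_{Q\in\mathcal Q}\epsilon_k(Q)^2\ls r^{2s}$.
\end{enumerate}
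\end{lemma}

\begin{proof}
By Lemma~\ref{lem:john}(a), $\XX\cap\BB(z,2\delta)$ contains a ball of $\MM$ of radius $\kappa\delta$. Its projection onto $T_z$ contains a ball of radius $\kappa\delta/2$. Any subspace of dimension $<d$ is orthogonal to some unit vector $e\in T_z$, and by $\mathcal E$ there is a pilot point $x\in B(z,3\delta)$ with $|\langle x-z,e\rangle|\ge\kappa\delta/4$. So each vector chosen in Step~2 has length at most $3\delta$, and is at distance at least $\kappa\delta/4$ from the span of the earlier ones.

It follows that $V_z$ has dimension $d$, and that each of its unit vectors is a combination of the chosen vectors with coefficients $\ls1/\delta$. The chosen vectors are within $C\delta^2$ of $T_z$. Hence the orthogonal projections onto $V_z$ and $T_z$ differ in norm by $\ls\delta$.

On $T_z\cap B(0,20\delta)$, the derivative of $\pi_z\circ\Gamma_z$ is therefore within $C\delta$ of a fixed isometry. For small $\delta$, the inverse function theorem gives the following facts. On $\BB(z,20\delta)$ we have $|x-x'|/2\le|\pi_z(x)-\pi_z(x')|\le|x-x'|$. The inverse of $\pi_z$ has bounded derivatives of orders $1,\dots,m+1$. Finally, $\pi_z(\BB(y,t))\supseteq B(\pi_z(y),t/2)$ whenever $y\in\MM$ and $|y-z|+t\le20\delta$.

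These facts and Lemma~\ref{lem:john}(a) prove everything except (c), with $f_k=(p_k\circ\pi_z^{-1})\mathcal J$. Here $\mathcal J\sim1$ is the Jacobian of $\pi_z^{-1}$, which is bounded in $C^m$. The map $g\mapsto(g\circ\pi_z^{-1})\mathcal J$ is bounded on $L^2$ and on $H^m$. So \eqref{eq:smooth} with $t=r$ gives a function $g$ on $B(0,10\delta)$ with $\|f_k-g\|_{L^2}+r^m\|g\|_{H^m}\ls r^s$. By repeated use of the Poincar\'e inequality,
$$\epsilon_k(Q)\ls\|f_k-g\|_{L^2(9Q)}+r^m\|g\|_{H^m(9Q)}.$$
The cubes $9Q$ have bounded overlap, and (c) follows.
\end{proof}

\subsection{The energy of a gap}

We keep the setting of Lemma~\ref{lem:chart}. Let $\Pi_Q$ be the orthogonal projection of $L^2(B(0,10\delta))$ onto $\mathcal W_Q$, and put
$$e_Q=\|\Pi_Qf\|_{L^2}^2,\qquad E_z=\sum_{Q\in\mathcal Q}e_Q,\qquad O_Q=5Q\setminus\bigcup_kA_k.$$
Given the pilot points, $E_z$ is the expectation of $\hat E_z$. The first step is to show that missing mass produces energy, whatever the shape of the boundary and whatever the densities on its two sides.

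\begin{lemma}\label{lem:local}
If $5Q$ meets some $A_k$, then $|O_Q|^2\ls r^d\big(e_Q+\sum_k\epsilon_k(Q)^2\big)$.
\end{lemma}

\begin{proof}
In $L^2(9Q)$, let $F$ be the projection of $f$ onto $\mathcal V_Q$. Let $P$ and $P_k$ be the projections of $f$ and $f_k$ onto the polynomials of degree $<m$. Then $\|F-P\|^2_{L^2(9Q)}=e_Q$.

Suppose that $A_k$ meets $5Q$. By Lemma~\ref{lem:chart}(b) with $t=r$, and by the choice of $N$, the set $A_k$ contains a whole cell $R$ of $9Q$. On $R$ we have $f=f_k$, so $F-P_k$ is the projection of $f_k-P_k$ onto the polynomials on $R$. Thus $\|F-P_k\|_{L^2(R)}\le\epsilon_k(Q)$, and $\|P_k-P\|_{L^2(R)}\le\epsilon_k(Q)+\sqrt{e_Q}$. The norms of $L^2(R)$ and $L^2(9Q)$ are equivalent on polynomials of degree $<m$, with constants depending only on $d,m,N$. Hence
\begin{equation}\label{eq:samepoly}
\|f_k-P\|_{L^2(9Q)}\ls\epsilon_k(Q)+\sqrt{e_Q}\qquad\text{whenever }A_k\cap5Q\ne\emptyset.
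\end{equation}
Let $A_1$ meet $5Q$. Since $\one_{5Q}\in\mathcal V_Q$, we have $\int_{5Q}f=\int_{5Q}F$, and so
$$\int_{O_Q}f_1=\int_{O_Q}(f_1-P)+\int_{5Q}(P-F)+\sum_k\int_{5Q\cap A_k}(f_k-P).$$
The left side is $\gs|O_Q|$. By \eqref{eq:samepoly} and the Schwarz inequality, the right side is $\ls r^{d/2}(\sqrt{e_Q}+\sum_k\epsilon_k(Q))$. Since $K\ls1$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:energy}
Suppose that $\mathcal E$ holds, $\delta_0$ is small, and $C_0$ is large. Let $z\in\mathcal N$.
\begin{enumerate}
\item[(a)] If $\BB(z,20\delta)$ lies in one class, then $E_z\le\tau/2$.
\item[(b)] If $\BB(z,4\delta)$ meets two classes, then $E_z\ge2\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $f=f_k$ on $B(0,10\delta)$ for some $k$. Since $\Pi_Q$ annihilates polynomials of degree $<m$, we get $E_z\le\sum_Q\epsilon_k(Q)^2\le Cr^{2s}\le\tau/2$.

In case (b), let the two classes be $\bS_1$ and $\bS_2$, and write $D(u)=\dist(u,A_1)$. Call $Q\in\mathcal Q$ a \emph{border cube} if it contains a point $w$ with $D(w)=r/2$.

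We first count the border cubes. By Lemma~\ref{lem:chart}(b), there are balls $B(u_i,\kappa\delta/2)\subseteq A_i$ with $|u_i|\le5\delta$, for $i=1,2$. Consider the segments from $u_1+v$ to $u_2+v$, where $v\perp u_2-u_1$ and $|v|<\kappa\delta/4$. Along each of them, $D$ goes from $0$ to at least $\kappa\delta/4\ge r/2$, so each meets a border cube. The projections of the border cubes along $u_2-u_1$ thus cover a $(d-1)$-dimensional ball of radius $\kappa\delta/4$. Hence there are $\gs(\delta/r)^{d-1}$ border cubes.

Next, let $Q$ be a border cube, with $w$ as above. Take $u\in A_1$ with $|u-w|<r$, and then a ball $B(u',\kappa r/4)\subseteq A_1$ with $|u'-u|\le r/2$. Consider the segments from $u'+v$ to $w+v$, where $v\perp w-u'$ and $|v|<\kappa r/4$. They lie in $B(w,2r)\subseteq5Q$. Along each of them, the $1$-Lipschitz function $D$ goes from $0$ to at least $r/4\ge\eta/2$. So each contains a set of length at least $\eta/2$ on which $0<D<\eta/2$. By Lemma~\ref{lem:chart}(a), this set meets no $A_k$. Fubini's theorem gives $|O_Q|\gs\eta r^{d-1}$.

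We now sum Lemma~\ref{lem:local} over the border cubes and use Lemma~\ref{lem:chart}(c):
$$E_z+r^{2s}\gs(\delta/r)^{d-1}\eta^2r^{d-2}=\delta^{d-1}\eta^2/r=C_0^2\tau.$$
The implied constant does not depend on $C_0$, and $r^{2s}\le\tau$. This proves (b).
\end{proof}

\subsection{Discretization}\label{sec:discretization}

\begin{lemma}\label{lem:test}
With probability at least $1-C\delta$, the event $\mathcal E$ holds, every $z\in\mathcal N$ as in Theorem~\ref{thm:energy}(a) is accepted, and every $z\in\mathcal N$ as in Theorem~\ref{thm:energy}(b) is rejected.
\end{lemma}

\begin{proof}
We condition on pilot points for which $\mathcal E$ holds. The operator $\mathcal T=\sum_Q\Pi_Q$ has kernel $\Psi$. It satisfies $0\le\mathcal T\le9^d$, and its trace is $\ls(\delta/r)^d$. Therefore
$$\|\mathcal Tf\|_{L^2}^2\le9^d\langle\mathcal Tf,f\rangle=9^dE_z,\qquad\iint\Psi^2=\operatorname{tr}\mathcal T^2\ls(\delta/r)^d.$$
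Since $f\ls1$ and $1/M=r^{2s+d/2}$, the formula for the variance of a $U$-statistic gives
$$\operatorname{Var}\hat E_z\ls\frac1M\int(\mathcal Tf)^2f+\frac1{M^2}\iint\Psi(u,v)^2f(u)f(v)\,du\,dv\ls E_zr^{2s+d/2}+\delta^dr^{4s}.$$
In both cases of Theorem~\ref{thm:energy}, $|E_z-\tau|\ge\max(E_z,\tau)/2$. By Chebyshev's inequality and \eqref{eq:standing}, the probability of a wrong decision at $z$ is $\ls\delta r^{d/2}+\delta^{d+2}\ls\delta^{d+1}$. The set $\mathcal N$ has $\ls\delta^{-d}$ points, so a union bound and \eqref{eq:pilot} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the event of Lemma~\ref{lem:test}. Let $\G$ be the union formed in Step~4. If $z\in\bS_k$ is accepted, then $\BB(z,4\delta)\cap\XX\subseteq\bS_k$. So two accepted points whose balls intersect are in the same class, and each component of $\G$ meets exactly one class.

Put $t=44\delta/\kappa$, and let $x\in\bS_k(t)$. By Lemma~\ref{lem:john}(b), every point $y$ on the path from $x$ to the center $o_k$ lies in $\bS_k(22\delta)$. By $\mathcal E$ and the maximality of $\mathcal N$, there is $z\in\mathcal N$ with $|z-y|<2\delta$. Then $\BB(z,20\delta)\subseteq\bS_k$, so $z$ is accepted and $y\in\G$. Hence all of $\bS_k(t)$ lies in the component $\G_k$ of $\G$ that contains $o_k$. In particular $\G_k\supseteq\BB(o_k,\kappa/2)$, so $\G_k$ contains $\gs\delta^{-d}$ accepted points. For small $\delta$ it is retained in Step~4.

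The accepted points of any other component lie in $\bS_k\setminus\bS_k(t)$ for some $k$. For such points $z$, the sets $\bS_k\cap\BB(z,\delta/2)$ are disjoint, have volume $\gs\delta^d$, and lie in $\bS_k\setminus\bS_k(t+\delta)$. By Lemma~\ref{lem:john}(c) there are $\ls\delta^{\gamma-d}$ of them, so the component is discarded when $\delta$ is small. This proves the inclusions in \eqref{eq:inclusion}. The bound on the remaining mass follows from Lemma~\ref{lem:john}(c).
\end{proof}

\subsection{Random surfaces}\label{sec:surfaces}

For both lower bounds, we take $\MM=\TT^d$, where $\TT=\RR/(2\pi\ZZ)$, embedded in $\RR^{2d}$ as a product of circles. The ambient distance lies between $2/\pi$ times the flat distance and the flat distance, so we may compute with the latter. We write points as $(u,y)$, with $u\in\TT^{d-1}$ and $y\in(-\pi,\pi]$, and we put $\Omega=\{|y|<3\}$. When $\Omega$ is cut in two, the lower class is class $1$. In this subsection, constants depend only on $d$ and $s$.

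\begin{lemma}\label{lem:reduction}
Let $\mu_0$ be a random measure with one class, and let $\mu_i$, $1\le i\le2^{L+2}$, be random measures with two classes. Let $\PP_i$ be the law of $M$ samples from $\mu_i$, averaged over $\mu_i$. Suppose that each $\PP_i$ is within $\zeta\le1/4$ of $\PP_0$ in total variation. Suppose also that for $1\le i<j$, no classifier has error less than $\epsilon$ both for a realization of $\mu_i$ and for a realization of $\mu_j$.

Then every estimator of $K$ fails with probability at least $(1-\zeta)/2$ for some realization. Every learner with at most $L$ queries has error at least $\epsilon$, with probability at least $1/2$, for some realization with two classes.
\end{lemma}

\begin{proof}
The first claim holds because $\PP_0(\hat K\ne1)+\PP_1(\hat K\ne2)\ge1-\zeta$. For the second, regard the learner's random seed as part of the sample. Each answer is $1$ or $2$, so the sample determines a list of at most $2^L$ possible outputs. Let $\mathcal H_i$ be the event that some member of the list has error less than $\epsilon$ for some realization of $\mu_i$. At most $2^L$ of these events occur at once. Hence $\PP_0(\mathcal H_i)\le1/4$ for some $i$, and then $\PP_i(\mathcal H_i)\le1/2$.
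\end{proof}

We need a random Lipschitz surface that is unlikely to stay close to any given surface. It is built from the following pieces.

\begin{lemma}\label{lem:field}
For each $\ell\in(0,1]$ there is a random function $\psi_\ell:\TT^{d-1}\to[-1,1]$ such that:
\begin{enumerate}
\item[(a)] every realization satisfies $|D^i\psi_\ell|\ls\ell^{-i}$ for $i\le m$;
\item[(b)] its restrictions to sets at mutual distances greater than $\ell$ are independent;
\item[(c)] $\psi_\ell(u)$ has a $C^m$ density that depends neither on $u$ nor on $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Tile $\TT^{d-1}$ by cubes whose side is comparable to $\ell$ and is a small fraction of it. For each cube $v$, take a smooth bump $\chi_v$ that equals $1$ on $v$, has support of diameter at most $\ell$, and satisfies $|D^i\chi_v|\ls\ell^{-i}$. Put $\Theta=\sum_v\xi_v\chi_v$, where the $\xi_v$ are independent and uniform on $[0,2\pi]$. At each $u$, some $\chi_v(u)$ equals $1$, so $\Theta(u)$ is uniform modulo $2\pi$. The characteristic function of $\sin\Theta(u)$ is thus the Bessel function $J_0(t)=O(|t|^{-1/2})$. Let $\psi_\ell$ be the average of $2m+4$ independent copies of $\sin\Theta$. Its characteristic function at each point is $O(|t|^{-m-2})$, which gives (c). Properties (a) and (b) hold by construction.
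\end{proof}

For $0<\lambda\le1$ and $0\le J\le\infty$, we define, with independent summands,
$$\phi_{\lambda,J}=\frac\lambda4\sum_{j=0}^J2^{-3j/2}\psi_{2^{-j}\lambda}.$$
Then $|\phi_{\lambda,J}|\le\lambda/2$, and the Lipschitz constant of $\phi_{\lambda,J}$ is $\ls1$. The next lemma is where we use $d\ge3$.

\begin{lemma}\label{lem:occupation}
Let $\Delta>0$ satisfy $\Delta\ge2^{-3J/2}$. Let $U\subseteq\TT^{d-1}$ satisfy $|U|\le(2\pi\lambda)^{d-1}$, and let $g$ be a measurable function on $U$. Put
$$\Lambda=\frac{|\{u\in U:|\phi_{\lambda,J}(u)-g(u)|\le\lambda\Delta\}|}{\lambda^{d-1}\Delta}.$$
Then $\EE\Lambda^n\le C^nn!$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Fix distinct points $u_1,\dots,u_n\in U$. Let $\mathcal H_i$ be the event $|\phi_{\lambda,J}(u_i)-g(u_i)|\le\lambda\Delta$. Put $\rho_1=1$ and $\rho_i=\min\{1,\min_{k<i}|u_i-u_k|/\lambda\}$. We claim that
\begin{equation}\label{eq:npoint}
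\Prob\Big(\bigcap_i\mathcal H_i\Big)\le\prod_iC\Delta\rho_i^{-3/2}.
\end{equation}
Let $j_i$ be the least integer with $2^{-j_i}<\rho_i$. If $j_i>J$, then $\rho_i^{3/2}\le2^{-3J/2}\le\Delta$, and we may drop the index $i$ from both sides.

Among the remaining indices, choose $i$ with the largest value $j=j_i$. Any other remaining index $k$ satisfies $|u_i-u_k|\ge\lambda\rho_{\max(i,k)}>2^{-j}\lambda$. Condition on all summands of $\phi_{\lambda,J}$ except the $j$-th, and on the values of the $j$-th summand at these other points $u_k$. This determines the events $\mathcal H_k$. By Lemma~\ref{lem:field}(b) and (c), it leaves $\phi_{\lambda,J}(u_i)$ with a density $\ls2^{3j/2}/\lambda$. The conditional probability of $\mathcal H_i$ is therefore at most $C\Delta\rho_i^{-3/2}$. Removing $i$ and repeating, with the numbers $\rho_k$ unchanged, proves \eqref{eq:npoint}.

Since $3/2<d-1$,
$$\int_U\rho_i^{-3/2}\,du_i\le|U|+\sum_{k<i}\int_{|u-u_k|<\lambda}\Big(\frac{|u-u_k|}\lambda\Big)^{-3/2}du\ls i\lambda^{d-1}.$$
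Integrating \eqref{eq:npoint} over $u_n,\dots,u_1$, in this order, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Construction.} Fix $a\in(0,1]$ and a smooth function $w$ on $\TT^{d-1}$ with $|w|\le1$ and $|\nabla w|\le1$. Neither depends on $M$, which we take large. Let $\sigma=C_2\eta$, with a large constant $C_2$, and write $\sigma=\varepsilon r^{s+1/2}$. Then $\varepsilon\to0$ and $\sigma/r\to0$. With $J=\lfloor\log_2(1/r)\rfloor$, take independent functions
$$\Phi=w+a\phi_{1,J},\qquad\varphi=\phi_{r,\infty}.$$
The gap is $G=\{(u,y):|y-\Phi(u)-\varphi(u)|\le\sigma\}$.

We compensate for the mass that the gap removes on average. By Lemma~\ref{lem:field}(c), the function $\omega(t)=\Prob(|t-\varphi(u)|\le\sigma)$ does not depend on $u$. It is supported in $[-r,r]$, and $|\omega^{(i)}|\ls\sigma r^{-1-i}$ for $0\le i\le m$. Since $\sigma/r\to0$, the same is true of $b=\omega/(1-\omega)$. Put
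$$p(u,y)=1+b(y-\Phi(u)),\qquad f=p\,\one_{\Omega\setminus G}.$$
Because $(1+b)(1-\omega)=1$, we have
\begin{equation}\label{eq:meanone}
\EE[f(u,y)\mid\Phi]=1,\qquad(u,y)\in\Omega.
\end{equation}
Let $\mu_w$ be the random probability measure with density proportional to $f$, and let $\mu_0$ be uniform on $\Omega$.

\emph{Step 2: The measures belong to $\mathcal P(s,\kappa,\eta)$.} The function $\Phi+\varphi$ has Lipschitz constant $\ls1$, and $G\subset\{|y|<2\}$. So the two parts of $\Omega\setminus G$ are at distance at least $\eta$ if $C_2$ is large. They are John domains for small $\kappa$: move vertically to the level $y=\pm5/2$, and then horizontally.

We have $|D^i\Phi|\ls r^{1-i}$ for $1\le i\le m$. The chain rule gives $|D^i(p-1)|\ls\sigma r^{-1-i}$ for $0\le i\le m$, and $p-1$ is supported on a set of volume $\ls r$. Hence $\|p-1\|_{L^2}\ls r^s$ and $\|p-1\|_{H^m}\ls r^{s-m}$. In \eqref{eq:smooth}, we take $g=1$ for $t\ge r$ and $g=p$ for $t<r$, and obtain $\|p\|_s\ls1$. Also $p\sim1$ and $\int f\sim1$. Thus $\mu_0$ and every realization of $\mu_w$ belong to $\mathcal P(s,\kappa,\eta)$, for all $\kappa$ below a constant that does not depend on $a$ or $w$.

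\emph{Step 3: The samples cannot be told apart.} We first compare a Poisson process on $\Omega$ of random intensity $Mf$ with one of intensity $M$. Let $f'$, with $\Phi',\varphi',G'$, be an independent copy of $f$. Under intensity $M$, the product of the likelihood ratios of $f$ and $f'$ has expectation $e^Y$, where
$$Y=M\int_\Omega(f-1)(f'-1).$$
The $\chi^2$ divergence between the two processes is therefore $\EE e^Y-1$.

Tile $\TT^{d-1}$ by cubes $U$ with side in $(r,2r]$, with an even number along each axis. Color them by the parities of their coordinates, using $2^{d-1}$ colors. Let $Y_U$ be the part of $Y$ that comes from the column over $U$. We condition on $\mathcal F=(\Phi,\Phi',\varphi')$. Then $Y_U$ is a function of the restriction of $\varphi$ to $U$. It has mean zero by \eqref{eq:meanone}, and the variables $Y_U$ of one color are independent by Lemma~\ref{lem:field}(b).

We have $|f-1|\le\one_G+b(y-\Phi)$. Each of these two terms has integral $\ls\sigma$ in $y$, and $b\ls\sigma/r$. Hence
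$$|Y_U|\ls M\sigma^2r^{d-2}+M\sigma\,\big|\{u\in U:|\varphi-(\Phi'+\varphi'-\Phi)|\le2\sigma\}\big|.$$
Put $\theta=M\sigma^2r^{d-2}=\varepsilon^2r^{d/2-1}$. Lemma~\ref{lem:occupation}, with $\lambda=r$ and $\Delta=2\sigma/r$, gives $\EE[|Y_U|^n\mid\mathcal F]\le(C\theta)^nn!$. Since $\theta\to0$ and the mean is zero,
\begin{equation}\label{eq:column}
\EE[\exp(2^{d-1}Y_U)\mid\mathcal F]\le\exp(C\theta^2).
\end{equation}

On $\Omega$, the function $f-1$ vanishes where $|y-\Phi(u)|>r$. So $Y_U=0$ unless $|\Phi-\Phi'|\le2r$ somewhere on $U$, and in that case $|\Phi-\Phi'|\le C_3r$ on all of $U$, with a constant $C_3\ge2$. Apply Lemma~\ref{lem:occupation} with $\lambda=1$ and $\Delta=C_3r/a\ge2^{-J}$, conditionally on $\Phi'$. It shows that the number of these cubes is at most $Ca^{-1}r^{2-d}\Lambda$, where $\EE\Lambda^n\le C^nn!$.

We now use H\"older's inequality over the colors, then \eqref{eq:column}, and then the identity $\theta^2r^{2-d}=\varepsilon^4$:
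$$\EE e^Y\le\EE\exp(Ca^{-1}\varepsilon^4\Lambda)\le\sum_{n\ge0}(Ca^{-1}\varepsilon^4)^n\longrightarrow1.$$
So the total variation distance between the two processes tends to zero. Since $\int f\ge2$, each process has at least $M$ points with probability tending to one. Given $f$ and this event, $M$ of the points chosen at random are independent samples from the normalized measure. Thus the laws of $M$ samples from $\mu_w$ and from $\mu_0$ are also at distance $o(1)$.

\emph{Step 4: Conclusion.} Place $8(L+2)$ disjoint smooth bumps on $\TT^{d-1}$, with height and width $\sim L^{-1/(d-1)}$, and with values and slopes at most $1$. For $n\ge8$, the Varshamov--Gilbert bound \cite[Lemma~2.9]{Ts} provides $2^{n/8}$ binary words of length $n$ at mutual Hamming distances at least $n/8$. This gives sums of bumps $w_i$, $1\le i\le2^{L+2}$, with $\|w_i-w_j\|_{L^1}\ge c_1L^{-1/(d-1)}$ for $i\ne j$.

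Take $a=c_2L^{-1/(d-1)}$ with $c_2$ small. Realizations of $\mu_{w_i}$ and $\mu_{w_j}$ assign opposite classes on a set of volume at least $\|w_i-w_j\|_{L^1}-C(a+r)\gs L^{-1/(d-1)}$. Both densities are $\gs1$ on this set. So the two errors of any classifier add up to $\gs L^{-1/(d-1)}$, and Lemma~\ref{lem:reduction} applies with $\zeta=o(1)$.
\end{proof}

\subsection{Moment matching}\label{sec:moments}

When $s\le1/2$, a density may contain thin walls on which it is small but positive. We show that finitely many such walls can imitate an empty one. The tool is the theorem of Hobby and Rice \cite{HR}.

\begin{proposition}\label{prop:hr}
For any finite family of integrable real functions on $[0,1]$, there are points $0=t_0<t_1<\dots<t_{k+1}=1$ such that $\sum_{i=0}^k(-1)^i\int_{t_i}^{t_{i+1}}g=0$ for every $g$ in the family.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
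In this proof, constants depend on $d,\beta,L$. Fix an integer $n$ with $n(\beta d-1)>1$, and let $\sigma=2\pi/\lfloor M^\beta\rfloor$.

\emph{Step 1: Random walls.} Tile the slab $\Sigma=\TT^{d-1}\times[0,(n+1)\sigma]$ by cubes $(v,k)$ of side $\sigma$. Here $v$ indexes the column and $k\in\{0,\dots,n\}$ the layer. Let the heights $H(v)$ be independent and uniform on $\{0,\dots,n\}$, and put $H^*(v)=\max_{\|v'-v\|_\infty\le1}H(v')$. The \emph{wall} $G$ is the union of the closed cubes with $H(v)\le k\le H^*(v)$. In equal or neighboring columns, at least one full layer lies between the part below the wall and the part above it. So the two sides of $G$ are at flat distance at least $\sigma$, and at ambient distance at least $M^{-\beta}$.

Let $\mathbf x=(x_1,\dots,x_j)$, $j\le n$, be points of $\Sigma$ that are not on faces of cubes. Put
$$P_{\mathbf x}(t)=\EE\prod_{i=1}^j\big(1-(1-t)\one_G(x_i)\big).$$
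This is the generating function of the number of the $x_i$ that lie in $G$. It has degree at most $n$, and its coefficients are multiples of $(n+1)^{-n3^{d-1}}$ in $[0,1]$. Its constant term is positive. Indeed, some layer $k$ contains no $x_i$, and with positive probability $H=k$ on all the relevant columns.

There are finitely many polynomials $P$ with these three properties, and they do not depend on $M$. Apply Proposition~\ref{prop:hr} to the functions $(\log P)'$. In the resulting identity, $\log P(0)$ appears exactly once. Collecting terms by sign, we get two finite lists $\mathcal A$ and $\mathcal B$ of numbers in $[0,1]$, with repetitions allowed, such that
\begin{equation}\label{eq:match}
\prod_{t\in\mathcal A}P_{\mathbf x}(t)=\prod_{t\in\mathcal B}P_{\mathbf x}(t)\qquad\text{for all }\mathbf x.
\end{equation}
The number $0$ occurs once in $\mathcal A$ and does not occur in $\mathcal B$.

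Take an independent wall $G_t$ for each entry $t$ of $\mathcal A$, and define $F_{\mathcal A}=\prod_{t\in\mathcal A}(1-(1-t)\one_{G_t})$ on $\Sigma$. To make the total mass deterministic, extend $F_{\mathcal A}$ to the slab directly above $\Sigma$ by
$$F_{\mathcal A}(u,y+(n+1)\sigma)=2-F_{\mathcal A}(u,y).$$
Define $F_{\mathcal B}$ in the same way. Both functions have average $1$ over the double slab. By \eqref{eq:match}, after expanding the factors $2-F$, we have for almost all points of the double slab
\begin{equation}\label{eq:moments}
\EE\prod_{i=1}^jF_{\mathcal A}(x_i)=\EE\prod_{i=1}^jF_{\mathcal B}(x_i),\qquad j\le n.
\end{equation}
Moreover $F_{\mathcal B}\sim1$, while $F_{\mathcal A}$ vanishes on the wall $G_0$ and is $\sim1$ elsewhere.

\emph{Step 2: The measures.} Let $I=2^{L+2}$, and place double slabs at the heights $i/I$, $1\le i\le I$. Let $\mu_0$ have density $F/|\Omega|$ on $\Omega$, where $F$ is given by independent copies of $F_{\mathcal B}$ on these slabs and equals $1$ elsewhere. Define $\mu_i$ in the same way, with $F_{\mathcal A}$ on the $i$-th slab.

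The measure $\mu_0$ has one class, and each $\mu_i$ has two. The classes are John domains for small $\kappa$: from a point in a slab, move to the center of its cube, then vertically away from the wall to the level $y=\pm5/2$, and then horizontally. From other points, omit the first move.

Let $p$ equal $F$ on the classes and $1$ elsewhere, so that $p\sim1$. The $t$-neighborhood of the set where $p$ jumps has volume $\ls t$ for all $t\le1$. Mollifying $p$ at scale $t$ therefore gives $g$ with $\|p-g\|_{L^2}+t\|g\|_{H^1}\ls t^{1/2}\le t^s$. Since $m=1$, all the measures belong to $\mathcal P(s,\kappa,M^{-\beta})$ for some fixed $\kappa$. Realizations of $\mu_i$ and $\mu_j$, $1\le i<j$, assign opposite classes on a set of volume $\gs1/I$.

\emph{Step 3: The samples.} Under each hypothesis, the joint density of the sample is $|\Omega|^{-M}\EE\prod_jF(x_j)$. Link two sample points if they lie in the same double slab and their columns satisfy $\|v-v'\|_\infty\le2$. Different connected groups of points depend on disjoint sets of heights, so the expectation factors over the groups. By \eqref{eq:moments}, the joint densities of all the hypotheses agree wherever every group has at most $n$ points.

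A larger group contains $n+1$ points within distance $C\sigma$ of each other. Under any hypothesis, this has probability $\ls M(M\sigma^d)^n$, which tends to zero by the choice of $n$. Hence Lemma~\ref{lem:reduction} applies with $\zeta=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
The upper bounds on $\beta^*$ follow from Theorems~\ref{thm:lower} and~\ref{thm:rough} with $L=2$. For $s>1/2$, the lower bound follows from Theorem~\ref{thm:upper}. For $s\le1/2$, we use the familiar argument behind \eqref{eq:rayleigh}. Let $\eta=M^{-\beta}$ with $0<\beta<1/d$. As in \eqref{eq:pilot}, the balls of radius $\eta/3$ around the sample points cover $\XX$ with probability tending to one. The classes are connected and $\eta$-separated, so the union of these balls has exactly $K$ components, each containing one class.
\end{proof}

\section{Conclusions}

The analogy between classification and signal separation extends to super-resolution. In dimension $d\ge3$, one label per class is enough down to the separation $M^{-(2s+1)/(4s+d)}$, far below the spacing of the data, and this order is optimal. The gain comes from the smoothness of the densities, and it requires no smoothness of the class boundaries. It sets in abruptly when $s$ passes $1/2$.

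Our results concern noiseless samples and densities that stay bounded below up to the class boundaries. The constants grow quickly with $d$, and we have not tested the algorithm numerically. Theorem~\ref{thm:upper} covers H\"older densities, but the lower bounds use the $L^2$ notion of smoothness, so the optimal exponent for H\"older classes is not settled here. For $d=2$, the two exponents in Corollary~\ref{cor:exponent} coincide, and the finer behavior is related to the path detection problem of \cite{ACHZ}.

\end{document}
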